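# Learning-Rate Warmup Follows the Steepest Descent of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate warmup lets a network train at step sizes at which it would otherwise fail. Experiments attribute this to repeated instabilities that push the sharpness down to $2/\eta$. Proving it is difficult because many Hessian eigenvalues reach this threshold together. We prove the mechanism for full-batch gradient descent with tiny noise on any smooth loss with a nondegenerate manifold of minimizers, without an eigengap assumption. During a long warmup, the iterates track the steepest-descent curve of the sharpness on that manifold, whatever the shape of the warmup. This continues until the curve approaches a critical point of the sharpness or leaves the compact subsets of the manifold. For deep linear networks of any depth and width with full-rank data, neither happens above the globally smallest sharpness $S_{\min}$. Hence, from every initialization that gradient flow can train, warmup makes every learning rate below $2/S_{\min}$ trainable. Above this value no minimizer is stable.

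## 1 Introduction

A minimizer is linearly stable for gradient descent (GD) with learning rate $\eta$ only if its *sharpness*, the largest eigenvalue of the Hessian, is at most $2/\eta$. An initialization in a sharp region therefore seems to force a small learning rate. In practice this restriction is avoided by *warmup*, which raises the learning rate gradually to its target (Goyal et al., 2017). Experiments suggest the following explanation.

**Phenomenon 1 (Warmup lowers the sharpness; Gilmer et al., 2022; Kalra and Barkeshli, 2024).** *Once the falling threshold $2/\eta_t$ meets the sharpness, small instabilities force the sharpness down with it. The network then tolerates a target learning rate that it could not have tolerated initially.*

This leaves two theoretical questions. Does the mechanism work for general networks? How large a learning rate does it make available?

Convergence analyses of warmup typically assume that curvature is controlled by the loss value (Liu et al., 2025; Alimisis et al., 2026). They do not explain why the sharpness keeps falling when the loss is already near zero. The standard analyses of the edge of stability do explain such a decrease, but they assume a simple top eigenvalue (Arora et al., 2022; Lyu et al., 2022; Damian et al., 2023). Warmup breaks this assumption, because the falling threshold collects one eigenvalue after another (Section 4).

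We answer both questions for slow, full-batch warmup. Our results are as follows.

- **Self-Stabilization Without an Eigengap.** After a short transient, a warmup of $T$ steps keeps the loss at $O(T^{-2/9})$ and the sharpness below $2/\eta_t+O(T^{-1/9})$. The iterates follow a deterministic flow. Any number of eigenvalues may reach or leave the threshold (Theorem 1).

- **Warmup Is Steepest Descent on Sharpness.** The flow traces one curve for all warmup shapes. This curve determines a ceiling $\eta_c$, and training succeeds for every target below it (Theorem 2).

- **The Optimal Learning Rate Is Reached.** In deep linear networks, $\eta_c=2/S_{\min}$ regardless of the initialization (Theorem 3). In fully weight-normalized nonlinear networks with generic labels, $\eta_c=\infty$ (Corollary 1).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Notation and Problem Setup

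**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The expressions $\nabla^3f(x)[u]$, $\nabla^3f(x)[u,v]$ and $\nabla^3f(x)[u,v,w]$ are a matrix, a vector and a scalar.

**Loss.** Let $f\ge0$ be smooth on an open set $\Omega\subseteq\mathbb R^D$. Put $H=\nabla^2f$ and $S=\lambda_{\max}(H)$. Let $M\subset\Omega$ be a smooth embedded submanifold of positive codimension such that
$$f(x)=0\quad\text{and}\quad\ker H(x)=T_xM\qquad\text{for all }x\in M.$$
We denote the orthogonal projector onto $T_xM$ by $P_x$.

The main example is $f=\frac12|F-y|^2$, where $F(\theta)$ lists the outputs of a smooth network on the training inputs. Then $M$ is the set of interpolating parameters at which $DF$ is surjective, and $H=DF^\top DF$ on $M$. By Sard's theorem, $M$ is all of $F^{-1}(y)$ for almost every label vector $y$.

**Optimization.** Fix a Lipschitz profile $\eta:[0,1]\to(0,\infty)$ and a length $T$. Put $\gamma=1/T$ and $\eta_t=\eta(t/T)$. For $0\le t<T$, we run
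$$\theta_{t+1}=\theta_t-\eta_t\nabla(f+\gamma R)(\theta_t)+\xi_t.\tag{1}$$
The smooth function $R$ is optional. It represents weight decay, or a slow part of the loss that is still being learned. The $\xi_t$ are independent and uniform on the centered ball of radius $\sigma$, where
$$\exp(-T^{1/10})\le\sigma\le T^{-2}.$$
Some perturbation is needed: with $R=0$ and no noise, even an unstable minimizer is a fixed point.

**Initialization.** We assume throughout that noiseless GD on $f$ with the constant step $\eta_0=\eta(0)$ converges from $\theta_0$ to some $x_0\in M$ with $\eta_0S(x_0)<2$. If gradient flow from $\theta_0$ converges to a point of $M$, this holds for all sufficiently small $\eta_0$ (Lemma 8).

## 3 Warmup at the Edge of Stability

### 3.1 Assumptions and Analytical Tools

#### 3.1.1 The Slope of the Sharpness

The sharpness need not be differentiable, but it has directional derivatives
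$$S'(x;u)=\max\{\nabla^3f(x)[u,w,w]:\ w\text{ is a unit top eigenvector of }H(x)\}.$$
Its *slope* on $M$ is
$$m(x)=\max\{-S'(x;u):\ u\in T_xM,\ |u|\le1\}.$$
We call $x$ *critical* if $m(x)=0$. Our analysis covers the set
$$\mathcal U=\{(s,x)\in[0,1]\times M:\ m(x)>0\ \text{ or }\ \eta(s)S(x)<2\}.$$

For a symmetric matrix $Z$, define $\mathcal D_x(Z)\in T_xM$ by $\langle\mathcal D_x(Z),u\rangle=\langle Z,\nabla^3f(x)[P_xu]\rangle$. If $Z\succeq0$ is supported on the top eigenspace of $H(x)$, then
$$\langle\mathcal D_x(Z),u\rangle\le\operatorname{tr}(Z)\,S'(x;u)\qquad\text{for }u\in T_xM.\tag{2}$$

The limit of (1) will be the following version, on $M$, of the central flow of Cohen et al. (2025):
$$\dot x=-\eta\Big(P_x\nabla R(x)+\tfrac12\mathcal D_x(Z)\Big),\qquad Z\succeq0,\qquad\eta H(x)\preceq2I,\qquad\langle Z,2I-\eta H(x)\rangle=0.\tag{3}$$
A *solution* is a curve $x(s)\in M$ and a measurable $Z(s)$ that satisfy (3) almost everywhere, with $x$ Lipschitz and $Z$ bounded on compact intervals. The matrix $Z$ is the rescaled covariance of the oscillations.

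#### 3.1.2 A Lyapunov Function for Many Unstable Directions

Near $M$, write $\theta_t=x_t+v_t$, where $x_t=\pi(\theta_t)$ is the nearest point of $M$ and $v_t$ is normal to $M$. We do not follow individual eigenvectors. Instead, we compare the iterate with a nearby stable minimizer $z$.

**Proposition 1 (Energy Inequality).** *For each compact subset of $M$ there are $\mu,\rho_0,C>0$ with the following property. For $x_t$ and $z$ in that set, define*
$$\Phi_t=|v_t|^2+2|x_t-z|^2+\tfrac{\eta_t}2\nabla^3f(x_t)[v_t,v_t,v_t],\qquad\rho_t=|v_t|+|x_t-z|+\gamma.$$
*If $\rho_t\le\rho_0$ and $\eta_tS(z)\le2-2\delta$ for some $\delta\ge0$, then*
$$\Phi_{t+1}\le\Phi_t-(\mu\delta-C\rho_t^2)\,|v_t|^2+C\gamma\rho_t.$$

Thus, up to small errors, an oscillation can grow only by carrying $x_t$ toward $z$. This holds however many directions are unstable.

#### 3.1.3 Symmetry and Broken Conservation Laws

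**Proposition 2 (Flattening by Rescaling).** *Let $f=\frac12|F-y|^2$. Let $B$ be a symmetric matrix such that $F(e^{tB}\theta)=F(\theta)$ for all $t$ and $\theta$. Then every $x\in M$ satisfies*
$$m(x)\,|Bx|\ge S(x)-S(e^Bx).$$
*Along any solution of (3) with $R=0$,*
$$\frac{d}{ds}\langle x,Bx\rangle\ge\eta\operatorname{tr}(Z)\,\big(S(x)-S(e^Bx)\big).$$

Such symmetries occur between consecutive linear layers, between queries and keys in attention, and under weight normalization. The first inequality says that a minimizer which can be flattened by rescaling is never critical. In the second, $\langle x,Bx\rangle$ is a quantity that gradient flow conserves, such as the imbalance between two layers. Oscillations change it in the flattening direction.

### 3.2 Main Results

**Theorem 1 (Self-Stabilization Without an Eigengap).**

*(a) The flow (3) has a unique maximal solution curve with $x(0)=x_0$ and graph in $\mathcal U$. Either it is defined on $[0,1]$, or it is defined on some $[0,s_*)$ and its graph lies in no compact subset of $\mathcal U$.*

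*(b) Let $a>0$ be in its domain. There are $C$ and $T_0$, independent of $T$ and $\sigma$, such that for $T\ge T_0$ the following holds with probability at least $1-\exp(-T^{1/10})$. For all $T^{1/3}\le t\le aT$,*
$$|\theta_t-x(t/T)|\le CT^{-1/18},\qquad f(\theta_t)\le CT^{-2/9},\qquad\eta_tS(\theta_t)\le2+CT^{-1/9}.$$

The theorem makes no assumption on the size of the oscillations. It also allows $R$ to drive the sharpness upward while the threshold falls.

From now on let $R=0$. A *warmup to $\bar\eta$* runs (1) with a nondecreasing Lipschitz profile from $\eta_0$ to $\bar\eta$. It then continues forever with noiseless GD at step $\bar\eta$.

**Theorem 2 (The Warmup Ceiling).** *There are $\eta_c\in[2/S(x_0),\infty]$ and a curve $\hat x:[\eta_0,\eta_c)\to M$ starting at $x_0$, both independent of the profile, with the following properties.*

*(a) $S(\hat x(\eta))=\min\{S(x_0),2/\eta\}$. The curve is constant until $\eta=2/S(x_0)$. For almost every larger $\eta$, it moves in a direction of steepest descent of $S$ on $M$, with speed*
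$$|\hat x'(\eta)|=\frac{2}{\eta^2\,m(\hat x(\eta))}.\tag{4}$$

*(b) Fix a warmup profile with target $\bar\eta<\eta_c$. For all large $T$, with probability at least $1-\exp(-T^{1/10})$, the iterates converge to a point of $M$ within $CT^{-1/18}$ of $\hat x(\bar\eta)$. Moreover, $f(\theta_t)\le CT^{-2/9}$ for every $t\ge T^{1/3}$.*

*(c) If $\eta_c<\infty$, then either $\hat x$ lies in no compact subset of $M$, or it has a critical limit point of sharpness $2/\eta_c$.*

Theorem 2 turns a question about unstable dynamics into one about the landscape of $S$ on $M$. We solve that landscape problem for deep linear networks,
$$f(W_1,\dots,W_L)=\tfrac12|W_L\cdots W_1X-Y|^2.\tag{5}$$
Here $L\ge2$, the matrix $X\in\mathbb R^{d_0\times n}$ has full column rank, $Y\in\mathbb R^{d_L\times n}$ has rank $r=\min\{d_L,n\}$, and the hidden widths are at least $r$. Regression with an invertible input covariance $\Sigma$ has this form, with $X=\Sigma^{1/2}$, up to an additive constant.

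**Theorem 3 (Warmup Reaches the Optimal Learning Rate).** *For (5), $M$ is the set of all global minimizers. Let $S_{\min}=\inf_MS$. Then, for every $x_0$,*
$$\eta_c=2/S_{\min}.$$
*In particular, suppose gradient flow from $\theta_0$ converges to a global minimizer, and let $\bar\eta<2/S_{\min}$. For any sufficiently small $\eta_0$ and any fixed profile, warmup to $\bar\eta$ converges to a global minimizer with probability tending to one as $T\to\infty$.*

No balance, alignment or small scale is required of the initialization. The range cannot be enlarged beyond $2/S_{\min}$, since every minimizer is then linearly unstable. For whitened inputs, $S_{\min}=L\|Y\|^{2-2/L}$ (Mulayoff and Michaeli, 2020), so the ceiling is explicit.

**Corollary 1 (Weight-Normalized Networks).** *Let $f=\frac12|F-y|^2$ with $\theta=(w_1,\dots,w_k)$, where $F$ is any smooth function of the directions $w_j/|w_j|$. For almost every $y$ and every $x_0$, we have $\eta_c=\infty$.*

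## 4 Examples

**Many eigenvalues reach the threshold.** Let $f=\frac12\sum_{i=1}^d(w_{1,i}w_{2,i}-1)^2$. On $M$, the nonzero Hessian eigenvalues are $\lambda_i=w_{1,i}^2+w_{2,i}^2\ge2$. The flows of the $d$ summands together solve (3). By uniqueness and Theorems 2 and 3,
$$\lambda_i(\eta)=\min\{\lambda_i(\eta_0),2/\eta\}\qquad\text{for }\eta<1.$$
If all initial eigenvalues exceed 2, the top eigenvalue eventually has multiplicity $d$, even if they were initially distinct.

**Warmup enlarges the trainable set.** Take $d=1$ and a constant step $\eta<1$. Put
$$e=\eta(w_1w_2-1),\qquad\lambda=\eta(w_1^2+w_2^2),\qquad Q=\lambda-4-\eta e.$$
One step of GD gives
$$e^+=e\,(1-\lambda+\eta e+e^2),\qquad Q^+=Q\,(1+\eta e+e^2).$$
If $Q>0$ initially, it stays positive, so any limiting minimizer has $\lambda\ge4$. Near such a point $|e|$ at least doubles in each step. Convergence then requires $e=0$ at a finite time, which happens only on a null set of initializations.

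Without warmup, almost every initialization outside the bounded ellipse $\{Q\le0\}$ therefore fails. This region is due to Liang and Montúfar (2025). With warmup, Theorem 3 covers every initialization off the line $w_1=-w_2$.

## 5 Conclusion and Limitations

A slow warmup makes GD descend the sharpness along the manifold of minimizers. The learning rate can keep growing as long as this descent can continue. In deep linear networks it continues to the global minimum of the sharpness, so the initialization no longer limits the learning rate.

The analysis concerns smooth losses, full-batch gradients and long warmups. It does not cover minibatch noise, adaptive optimizers, or a warmup that ends before GD approaches $M$. The length $T_0$ depends on the problem and the initialization, and we have not optimized the exponents. For general networks, we do not describe what happens beyond $\eta_c$.

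---

# Appendix

## A Discussion on Related Work

**Theory of Warmup.** Liu et al. (2025), Alimisis et al. (2026) and Riabinin et al. (2026) justify increasing schedules through smoothness bounds that depend on the suboptimality. Topollai and Choromanska (2026) analyze warmup through modes of fixed curvature. In Theorem 2, the increase of the learning rate itself causes the curvature to fall.

**Self-Stabilization.** Cohen et al. (2021) documented the edge of stability. Damian et al. (2023) identified the third-derivative feedback behind it and analyzed one unstable eigenvalue with a two-dimensional potential. Arora et al. (2022) and Lyu et al. (2022) obtained sharpness-reducing flows on a manifold of minimizers, for normalized GD and for scale-invariant losses with weight decay respectively. Both assume a simple top eigenvalue. MacDonald and Vidal (2026) analyze large steps near flat minima.

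The complementarity form of (3) is due to Cohen et al. (2025), who derived it by informal time averaging. Averaging at the edge of stability is also the subject of the recent preprint arXiv:2612.30515. We do not use that work, and we claim no priority for the constant-step case of Theorem 1.

**Deep Linear Networks.** Wang et al. (2022), Kreisler et al. (2023) and Ghosh et al. (2025) show that large constant steps reduce the layer imbalance that gradient flow conserves. The last of these is closest to Theorem 3. It studies motion toward the flattest minimizer in deep matrix factorization, with aligned singular vectors and a small initialization. The preprint arXiv:2612.07630 identifies $2/S_{\min}$ as the threshold for convergence from *some* set of initializations of positive measure, by a local argument. Theorem 3 shows that warmup attains this threshold from *every* initialization that gradient flow trains.

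**Techniques.** Lemma 4 adapts the coupling argument of Jin et al. (2017). Equation (3) is a sweeping process (Moreau, 1977), and Lemma 6 is the usual monotonicity argument for such processes. The convexity behind Proposition 2 is that of Kempf and Ness (1979). Lemma 7 uses the Kalman decomposition from linear systems theory.

## B Deferred Proofs

Constants $C$, $c$ and those in $O(\cdot)$ may depend on $f$, $R$, the profile, $\theta_0$ and the compact set under consideration. They never depend on $T$, $\sigma$ or $\delta$. We choose them to be valid on a small neighborhood of that compact set.

The projection $\pi$ is smooth near $M$. It satisfies $D\pi(x)=P_x$, and $\pi(x+v)=x$ for small normal $v$. For $x,y$ in a compact subset of $M$, we have $P_x(y-x)=y-x+O(|y-x|^2)$. Hence
$$H(y)-H(x)=\nabla^3f(x)[P_x(y-x)]+O(|y-x|^2).\tag{6}$$
By "$\gamma=0$" we mean noiseless GD on $f$ with a constant step. Lemma 1 and Proposition 1 include this case.

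### B.1 Proofs for the Analytical Tools

#### B.1.1 Supporting Lemmas

**Lemma 1 (One Step).** *Write $x=x_t$, $v=v_t$, $K=\eta_tH(x)$ and $q=\frac{\eta_t}2\nabla^3f(x)[v,v]$. For $x$ in a compact set and small $|v|+\gamma$,*
$$x_{t+1}=x-P_x\big(q+\gamma\eta_t\nabla R(x)\big)+O(|v|^3+\gamma|v|+\gamma^2),\tag{7}$$
$$v_{t+1}=(I-K)v-(I-P_x)q+O(|v|^3+\gamma).\tag{8}$$

*Proof.* Taylor expansion gives $\theta_{t+1}=x+(I-K)v+e$, where
$$e=-q-\gamma\eta_t\nabla R(x)+O(|v|^3+\gamma|v|+\gamma^2).$$
The vector $(I-K)v$ is normal at $x$, so $\pi(x+(I-K)v)=x$. On the segment from $x+(I-K)v$ to $\theta_{t+1}$, we have $D\pi=P_x+O(|v|+\gamma)$. This gives (7). Subtracting (7) from $\theta_{t+1}$ gives (8). ∎

**Lemma 2 (Nearby Stable Minimizers).** *The set $\mathcal U$ is open in $[0,1]\times M$. Let $\mathcal K\subset\mathcal U$ be compact and let $\delta>0$ be small. If $(s,x)\in\mathcal K$ and $\eta(s)S(x)\le2+\delta$, there is $z\in M$ with*
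$$|z-x|\le C\delta,\qquad\eta(s)S(z)\le2-3\delta.$$

*Proof.* By compactness, it suffices to work near one point $(\bar s,\bar x)\in\mathcal U$. If $\eta(\bar s)S(\bar x)<2$, this inequality persists nearby, and we take $z=x$.

Otherwise choose a unit tangent vector $\bar u$ with $S'(\bar x;\bar u)<0$, and put
$$\ell(x,h)=\lambda_{\max}\big(H(x)+h\nabla^3f(x)[P_x\bar u]\big).$$
For some $h_1,c>0$, the inequality $\ell(x,h_1)<S(x)-2ch_1$ holds at $\bar x$, and hence nearby. Convexity in $h$ gives $\ell(x,h)\le S(x)-2ch$ for $0\le h\le h_1$. In particular, $m>0$ near $\bar x$.

The point $z=\pi(x+hP_x\bar u)=x+hP_x\bar u+O(h^2)$ satisfies $S(z)\le S(x)-ch$ for small $h$. Take $h=4\delta/(c\min\eta)$. ∎

#### B.1.2 Proof of Proposition 1

Let $\mu\in(0,1]$ be a lower bound for the nonzero eigenvalues of $\eta(s)H$ on the compact set. Use the notation of Lemma 1, and put
$$\rho=\rho_t,\qquad K_z=\eta_tH(z),\qquad w=(2I-K)v,\qquad w_z=(2I-K_z)v.$$
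Also put $b_t=\eta_t\nabla^3f(x_t)[v_t,v_t,v_t]=2\langle q,v\rangle$.

*Normal part.* The vector $(I-K)v=w-v$ is normal at $x$, so (8) gives
$$|v_{t+1}|^2-|v|^2=-2\langle v,w\rangle+|w|^2+b_t+O(|w||v|^2+|v|^4+\gamma\rho).$$

*Cubic part.* We have $v_{t+1}=-v+O(|w|+|v|^2+\gamma)$, $x_{t+1}=x+O(|v|^2+\gamma)$ and $\eta_{t+1}=\eta_t+O(\gamma)$. A cubic form is odd, so
$$\tfrac12(b_{t+1}-b_t)=-b_t+O(|w||v|^2+|v|^4+\gamma\rho).$$

*Tangential part.* By (7) and then (6),
$$
\begin{aligned}
2|x_{t+1}-z|^2-2|x-z|^2&=4\langle P_xq,z-x\rangle+O(\rho^2|v|^2+\gamma\rho)\\
&=2v^\top(K_z-K)v+O(\rho^2|v|^2+\gamma\rho).
\end{aligned}
$$

Adding the three parts cancels $b_t$ and leaves
$$\Phi_{t+1}-\Phi_t\le-2\langle v,w_z\rangle+|w|^2+C|w||v|^2+C\rho^2|v|^2+C\gamma\rho.$$
Since $|w-w_z|\le C\rho|v|$, Young's inequality gives
$$|w|^2+C|w||v|^2\le(1+\mu/4)|w_z|^2+C'\rho^2|v|^2.$$

The matrix $2I-K_z$ equals $2I$ on $T_zM$. Its other eigenvalues lie in $[2\delta,2-\mu]$. Also $|P_zv|=|(P_z-P_x)v|\le C\rho|v|$. Therefore
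$$|w_z|^2\le(2-\mu)\langle v,w_z\rangle+C\rho^2|v|^2,\qquad\langle v,w_z\rangle\ge2\delta|v|^2.$$
The claim follows because $(1+\mu/4)(2-\mu)\le2-\mu/2$. ∎

#### B.1.3 Proof of Proposition 2

Differentiating the symmetry gives $DF(e^{tB}x)=DF(x)e^{-tB}$. Thus $e^{tB}x\in M$, the vector $Bx$ is tangent to $M$, and
$$S(e^{tB}x)=\max_{|u|=1}\big|e^{-tB}DF(x)^\top u\big|^2.\tag{9}$$
In an eigenbasis of $B$, each squared norm is a nonnegative combination of exponentials in $t$. So (9) is convex in $t$, which gives
$$S'(x;Bx)\le S(e^Bx)-S(x).$$
This proves the first claim. Along (3) we have $\frac d{ds}\langle x,Bx\rangle=-\eta\langle\mathcal D_x(Z),Bx\rangle$, and $Z$ is supported on the top eigenspace. The second claim follows from (2). ∎

### B.2 Proofs for Self-Stabilization

#### B.2.1 Supporting Lemmas

Fix a compact set $\mathcal K\subset\mathcal U$. Call a time $t$ *calm* if
$$(t/T,x_t)\in\mathcal K,\qquad|v_t|\le\delta,\qquad\eta_tS(x_t)\le2+\delta.$$
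We show that the iterates stay controlled for a long period after a calm time, and that this period contains another calm time.

**Lemma 3 (One Epoch).** *Let $\delta$ be small, let $\gamma\le\delta$, and let $t_0$ be calm. Put $N=\lfloor c\delta/\gamma\rfloor$ for a small constant $c$. On the epoch $t_0\le t\le\min\{t_0+N,T\}$,*
$$|v_t|+|x_t-x_{t_0}|\le C\delta,\qquad\eta_tS(x_t)\le2+C\delta,\qquad\sum_t|v_t|^2\le C\delta.$$
*If the iteration instead continues from $t_0$ with $\gamma=0$, these bounds hold for all $t\ge t_0$.*

*Proof.* Take $z$ from Lemma 2 at time $t_0$. Then $\Phi_{t_0}\le C\delta^2$. For small $c$, we have $\eta_tS(z)\le2-2\delta$ throughout the epoch.

Suppose that $\rho_j\le\delta^{2/3}$ for $t_0\le j<t$. Then $C\rho_j^2\le\mu\delta/2$ for these $j$, and $\rho_t=O(\delta^{2/3})$ by Lemma 1. Let $\rho_*=\max_{t_0\le j\le t}\rho_j$. Summing Proposition 1 gives, for $j\le t$,
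$$\Phi_j+\frac{\mu\delta}2\sum_{i=t_0}^{j-1}|v_i|^2\le C\delta^2+C\delta\rho_*.\tag{10}$$
For small $|v_j|$, we have $\Phi_j\ge\frac14(|v_j|+|x_j-z|)^2$. Hence $\rho_*^2\le C(\delta^2+\delta\rho_*)$, so $\rho_*\le C\delta<\delta^{2/3}$. This closes the induction and proves the first bound.

The second bound holds because $S$ and $\eta$ are locally Lipschitz. The third follows from (10). When $\gamma=0$, the threshold does not move and the term $C\gamma\rho_t$ vanishes, so no restriction on the length is needed. ∎

For the rest of Section B.2, let $T$ be large and set
$$\delta=T^{-1/9},\qquad\tau=\lceil\delta^{-2}\rceil,\qquad\text{so that }\gamma=\delta^9.$$
For $t\le T-\tau$, let $\mathcal E_t$ be the event that
$$(t/T,x_t)\in\mathcal K,\qquad\eta_tS(x_t)>2+\delta,\qquad|v_j|\le\delta^3\ \text{ for all }t\le j\le t+\tau.$$

**Lemma 4 (Unstable Points Do Not Stay Quiet).** *The event $\mathcal E=\bigcup_t\mathcal E_t$ has probability at most $\exp(-T^{1/10})$.*

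*Proof.* Fix $t$ and condition on all noise variables except $\xi_t$. This fixes $\theta_t$ and $K=\eta_tH(x_t)$. We may assume that the first two conditions of $\mathcal E_t$ hold. Let $e$ be a unit top eigenvector of $K$, and put $\lambda=\|I-K\|>1+\delta$. Then $(I-K)e=-\lambda e$.

On $\mathcal E_t$, equation (7) shows that $\theta_t,\dots,\theta_{t+\tau}$ lie within $\delta^3+C\tau\delta^6\le2\delta^3$ of $x_t$. On this ball, each update map in the window has Jacobian $I-K+O(\delta^3)$.

Suppose two values of $\xi_t$ differ by $he$ and both produce $\mathcal E_t$. Expanding the product of the averaged Jacobians, the distance between the two trajectories at time $t+\tau$ is at least
$$|h|\big(2\lambda^{\tau-1}-(\lambda+C\delta^3)^{\tau-1}\big)\ge\tfrac12|h|\lambda^{\tau-1}.$$
Here we used $\tau\delta^3\to0$. The same distance is at most $4\delta^3$, so $|h|\le e^{-1/(2\delta)}$.

Thus the values of $\xi_t$ that produce $\mathcal E_t$ meet each line parallel to $e$ in a set of diameter at most $e^{-1/(2\delta)}$. By Fubini's theorem, $\Pr(\mathcal E_t)\le C\sigma^{-1}e^{-1/(2\delta)}$. A union bound gives
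$$\Pr(\mathcal E)\le CT\exp\big(T^{1/10}-\tfrac12T^{1/9}\big)\le\exp(-T^{1/10}).\qquad∎$$

An *$\varepsilon$-solution* is an absolutely continuous curve $x(s)\in M$ with an integrable $Z(s)\succeq0$ such that $\eta S(x)\le2+\varepsilon$ and
$$\int\Big|\dot x+\eta\big(P_x\nabla R+\tfrac12\mathcal D_x(Z)\big)\Big|\,ds\le\varepsilon,\qquad\int\big|\langle Z,2I-\eta H(x)\rangle\big|\,ds\le\varepsilon.\tag{11}$$
Interpolate the points $(t/T,x_t)$ linearly and apply $\pi$. Call the resulting curve $x^T$. On $[t/T,(t+1)/T)$, put $Z^T=Tv_tv_t^\top$.

**Lemma 5 (GD Is an Approximate Solution).** *Let $t_0$ be calm. Let $t_1$ be the first later time with $(t/T,x_t)\notin\mathcal K$, or $T$ if there is none. Outside $\mathcal E$, for all $t_0\le t\le t'\le t_1$,*
$$|v_t|\le C\delta,\qquad\eta_tS(x_t)\le2+C\delta,\qquad\sum_{j=t}^{t'}|v_j|^2\le C\Big(\delta+\frac{t'-t}T\Big).\tag{12}$$
*Moreover, $(x^T,Z^T)$ is a $C\delta$-solution on $[t_0/T,t_1/T]$.*

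*Proof.* Consider an epoch that starts at a calm time and ends before $t_1$. Its length $N$ is of order $\delta^{-8}$. By Lemma 3, at most $C\delta^{-5}$ of its times have $|v_j|>\delta^3$. Since $(C\delta^{-5}+1)(\tau+1)=O(\delta^{-7})$, its second half contains $\tau+1$ consecutive times with $|v_j|\le\delta^3$. Outside $\mathcal E$, the first of these times is calm.

Hence $[t_0,t_1]$ is covered by epochs whose starting times are at least $N/2$ apart. Lemma 3 now gives (12).

For the first integral in (11), note that $P_xq=\frac{\eta_t}2\mathcal D_x(vv^\top)$. By (7), step $t$ contributes $O(\delta(|v_t|^2+\gamma))$. This includes the errors from interpolation and from the variation of $\eta$ and $x$ within the step. By (12), these contributions sum to $O(\delta)$.

For the second integral, put $K_t=\eta_tH(x_t)$. Equation (8) gives
$$v_t^\top K_t(2I-K_t)v_t=|v_t|^2-|v_{t+1}|^2+O\big(\delta(|v_t|^2+\gamma)\big).$$
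The sum over $t$ is therefore $O(\delta)$. The vector $v_t$ is normal, and each eigenvalue $\lambda$ of $K_t$ on the normal space lies in $[\mu,2+C\delta]$. For such $\lambda$,
$$|2-\lambda|\le\lambda(2-\lambda)/\mu+C'\delta.$$
It follows that $\sum_t|v_t^\top(2I-K_t)v_t|=O(\delta)$. The variation of $\eta H$ within the steps adds $O(\delta^2)$. ∎

**Lemma 6 (Comparison).** *Let $(x,Z)$ and $(\tilde x,\tilde Z)$ be $\varepsilon$-solutions on $[s_0,s_1]$ with values in a fixed compact subset of $M$. Suppose that $\int\operatorname{tr}(Z+\tilde Z)\,ds\le A$. Then*
$$\sup_s|x(s)-\tilde x(s)|^2\le C_A\big(|x(s_0)-\tilde x(s_0)|^2+\varepsilon\big).$$

*Proof.* By (6) and $\eta H(\tilde x)\preceq(2+\varepsilon)I$,
$$\eta\langle\mathcal D_x(Z),\tilde x-x\rangle\le\langle Z,2I-\eta H(x)\rangle+\operatorname{tr}(Z)\big(\varepsilon+C|x-\tilde x|^2\big).$$
The same inequality holds with the two solutions exchanged. The field $P_x\nabla R(x)$ is Lipschitz on the compact set. Together with (11), this gives
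$$\frac d{ds}|x-\tilde x|^2\le C\big(1+\operatorname{tr}Z+\operatorname{tr}\tilde Z\big)|x-\tilde x|^2+g(s),\qquad\int|g|\,ds\le C(1+A)\varepsilon.$$
Apply Grönwall's inequality. ∎

#### B.2.2 Proof of Theorem 1

**Part (a).** Uniqueness of the curve is Lemma 6 with $\varepsilon=0$.

For local existence, take $(s_0,\bar x)\in\mathcal U$ with $s_0<1$ and $\eta(s_0)S(\bar x)\le2$. Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of this point. Start (1) from $\bar x$ at time $t_0=\lceil s_0T\rceil$, which is calm for large $T$. For each such $T$, choose a noise realization outside $\mathcal E$.

By (7) and (12), $|x_t-\bar x|\le C(\delta+(t-t_0)/T)$ up to time $t_1$. So the iterates remain in $\mathcal K$ up to rescaled time $\min\{s_0+h,1\}$, where $h>0$ does not depend on $T$. On $[s_0,t_0/T]$, set $x^T=\bar x$ and $Z^T=0$.

By Lemmas 5 and 6, the curves $x^T$ converge uniformly to a curve $x$. By (12), a subsequence of the measures $Z^T ds$ converges weakly to $Z\,ds$, with $Z\succeq0$ bounded. The first bound in (11) passes to the limit and gives the integral form of the differential equation in (3). We also obtain $\eta H(x)\preceq2I$ and
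$$\int\langle Z,2I-\eta H(x)\rangle\,ds=0.$$
The integrand is nonnegative, so it vanishes almost everywhere. Thus $(x,Z)$ is a solution.

The length $h$ can be chosen uniformly for starting points in a compact subset of $\mathcal U$. A solution whose graph lies in such a set therefore extends to $[0,1]$ or beyond its current endpoint. This proves (a).

**Part (b).** We first treat the initial transient. Let $\theta^\circ_t\to x_0$ be noiseless GD on $f$ with step $\eta_0$. Near $x_0$, Lemma 1 shows that its normal component contracts geometrically and that its tangential steps are $O(|v|^2)$. Hence $|\theta_t^\circ-x_0|\le C\vartheta^t$ for some $\vartheta<1$.

Put $e_t=|\theta_t-\theta^\circ_t|$. Since $\|I-\eta_0H(x_0)\|\le1$, as long as $e_t\le T^{-1/2}$ we have
$$e_{t+1}\le(1+C\vartheta^t+Ce_t+C\gamma t)\,e_t+C\gamma.$$
The product of these factors up to $t_0=\lceil T^{1/3}\rceil$ is bounded. By induction, $e_t\le C\gamma t$ for $t\le t_0$. Thus $|\theta_{t_0}-x_0|=O(T^{-2/3})$. Also $|x(t_0/T)-x_0|=O(T^{-2/3})$.

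Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of the graph of $x$ over $[0,a]$. Then $t_0$ is calm. Outside $\mathcal E$, Lemmas 5 and 6 give
$$|x_t-x(t/T)|\le C\sqrt\delta\qquad\text{for }t_0\le t\le\min\{t_1,aT\}.$$
For large $T$, this rules out an exit from $\mathcal K$ by time $aT$. The three bounds now follow from (12), from $f(\theta_t)=O(|v_t|^2)$, and from $S(\theta_t)=S(x_t)+O(|v_t|)$. ∎

### B.3 Proof of Theorem 2

Let $\hat x$ be the maximal solution of (3) with $R=0$ and with $\eta\in[\eta_0,\infty)$ itself as the time variable. It is obtained from Theorem 1(a) by rescaling linear profiles. Let $[\eta_0,\eta_c)$ be its domain. The constant curve is a solution for $\eta<2/S(x_0)$, so $\eta_c\ge2/S(x_0)$.

**Part (a).** On any interval where $\eta S(\hat x)<2$, we have $Z=0$, so $\hat x$ is constant. Such an interval cannot begin at a point with $\eta S(\hat x)=2$, because $\eta$ increases. This proves the formula for $S(\hat x)$.

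Take $\eta>2/S(x_0)$ at which $\hat x$ is differentiable and (3) holds. The function
$$\eta'\mapsto\langle Z(\eta),\,2I-\eta'H(\hat x(\eta'))\rangle$$
is nonnegative and vanishes at $\eta'=\eta$. Its derivative there is zero, so
$$\langle Z,H\rangle+\eta\langle\mathcal D_{\hat x}(Z),\hat x'\rangle=0.$$
Now $\langle Z,H\rangle=2\operatorname{tr}(Z)/\eta$ and $\eta\mathcal D_{\hat x}(Z)=-2\hat x'$. Hence $\operatorname{tr}Z=\eta|\hat x'|^2$. By (2),
$$|\hat x'|=\tfrac\eta2|\mathcal D_{\hat x}(Z)|\ge\tfrac\eta2\,m\operatorname{tr}Z=\tfrac{\eta^2}2\,m\,|\hat x'|^2.$$
Therefore $m|\hat x'|\le2/\eta^2$.

On the other hand, differentiating $S(\hat x)=2/\eta$ gives $2/\eta^2=-S'(\hat x;\hat x')\le m|\hat x'|$. So equality holds. This proves (4) and shows that the direction is steepest.

**Part (b).** By a change of variables, $\hat x(\eta(s))$ solves (3) for the given profile, with covariance $\dot\eta(s)Z(\eta(s))$. Theorem 1(b), with $a=1$, covers the times up to $T$.

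By (12), time $T$ is calm with $\delta$ replaced by $CT^{-1/9}$. Apply Lemma 3 from that time with $\gamma=0$. The iterates stay within $O(T^{-1/9})$ of $x_T$, and $\sum_t|v_t|^2<\infty$. Thus $v_t\to0$, and (7) shows that $x_t$ converges in $M$.

**Part (c).** Suppose that $\eta_c<\infty$ and that $\hat x$ lies in a compact subset of $M$. The closure of its graph is then compact. By Theorem 1(a), this closure contains a point $(\eta_c,x)$ with $m(x)=0$ and $\eta_cS(x)\ge2$. Part (a) gives $\eta_cS(x)=2$. ∎

### B.4 Proofs for Deep Networks

For the loss (5), put
$$U_\ell=W_L\cdots W_{\ell+1},\qquad V_\ell=W_\ell\cdots W_1X,\qquad U_L=I,\qquad V_0=X.$$
At a global minimizer, $U_\ell V_\ell=Y$ for every $\ell$. The Jacobian maps $(\Delta_\ell)_\ell$ to $\sum_\ell U_\ell\Delta_\ell V_{\ell-1}$.

If $r=d_L$, then $U_1$ has full row rank and the first term is surjective. If $r=n$, then $V_{L-1}$ has full column rank and the last term is surjective. So $M$ is the whole set of global minimizers, and it is closed. On $M$,
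$$S=\widehat S(U,V):=\max_{|E|=1}\sum_{\ell=1}^L\big|U_\ell^\top EV_{\ell-1}^\top\big|^2.\tag{13}$$

#### B.4.1 Supporting Lemma

**Lemma 7 (No Spurious Critical Points).** *For all $\varepsilon>0$ and $S_0<\infty$, there is $c>0$ such that every $x\in M$ with $S_{\min}+\varepsilon\le S(x)\le S_0$ satisfies $m(x)\ge c/|x|$.*

*Proof.* We construct a uniformly bounded rescaling that brings the sharpness close to $S_{\min}$.

*Step 1: The partial products are bounded.* Taking $E$ of rank one in (13) gives $\|U_\ell\|\|V_{\ell-1}\|\le\sqrt{S_0}$. Also $\|U_\ell\|\|V_\ell\|\ge\|Y\|$. Hence
$$\|U_{\ell+1}\|\le\frac{\sqrt{S_0}}{\|Y\|}\|U_\ell\|,\qquad\|V_{\ell-1}\|\le\frac{\sqrt{S_0}}{\|Y\|}\|V_\ell\|.$$
Since $\|U_1\|\le\sqrt{S_0}/\|X\|$ and $V_L=Y$, all partial products are bounded uniformly in $x$.

*Step 2: Compression to width $r$.* For a hidden layer $\ell$, let $\mathcal I_\ell$ be the range of $V_\ell$, and let $\mathcal N_\ell=\mathcal I_\ell\cap\ker U_\ell$. The orthogonal complement of $\mathcal N_\ell$ in $\mathcal I_\ell$ has dimension $r$. Let the columns of $O_\ell$ be an orthonormal basis of it, and put
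$$\tilde U_\ell=U_\ell O_\ell,\qquad\tilde V_\ell=O_\ell^\top V_\ell.$$
Leave $U_L$ and $V_0$ unchanged. Then $\tilde U_\ell\tilde V_\ell=Y$ is a rank factorization, and $\widehat S(\tilde U,\tilde V)\le\widehat S(U,V)$.

*Step 3: Comparison with a flat minimizer.* Fix $x^\circ\in M$ with $S(x^\circ)\le S_{\min}+\varepsilon/3$. Let $\tilde U^\circ_\ell$ and $\tilde V^\circ_\ell$ be its compressed factors. Two rank factorizations of $Y$ differ by an invertible matrix. Explicitly, with $+$ denoting the pseudoinverse,
$$\tilde V_\ell^\circ=G_\ell\tilde V_\ell,\qquad\tilde U^\circ_\ell=\tilde U_\ell G_\ell^{-1},\qquad G_\ell=(\tilde U_\ell^\circ)^+\tilde U_\ell,\qquad G_\ell^{-1}=\tilde V_\ell(\tilde V^\circ_\ell)^+.$$
By Step 1, $G_\ell$ and $G_\ell^{-1}$ are uniformly bounded. So are $A_\ell=(G_\ell^\top G_\ell)^{1/2}$ and $A_\ell^{-1}$.

*Step 4: The rescaling.* Write $\Pi$ for orthogonal projectors. For $\kappa\in(0,1)$, define the positive definite matrices
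$$g_\ell=O_\ell A_\ell O_\ell^\top+\kappa\,\Pi_{\mathcal N_\ell}+\kappa^{-1}\Pi_{\mathcal I_\ell^\perp},\qquad g_0=I,\qquad g_L=I.$$
The map $W_\ell\mapsto g_\ell W_\ell g_{\ell-1}^{-1}$ equals $e^B$ for the symmetric operator
$$B:\ W_\ell\mapsto(\log g_\ell)W_\ell-W_\ell\log g_{\ell-1},$$
and every $e^{tB}$ preserves the network output. The partial products of $e^Bx$ are
$$g_\ell V_\ell=O_\ell A_\ell\tilde V_\ell+\kappa\,\Pi_{\mathcal N_\ell}V_\ell,\qquad U_\ell g_\ell^{-1}=\tilde U_\ell A_\ell^{-1}O_\ell^\top+\kappa\,U_\ell\Pi_{\mathcal I_\ell^\perp}.$$

At $\kappa=0$, the right-hand sides agree with $\tilde V^\circ_\ell$ and $\tilde U^\circ_\ell$ up to isometries of the hidden spaces. Such isometries do not change (13). The function $\widehat S$ is Lipschitz on bounded sets, so some $\kappa$ independent of $x$ gives
$$S(e^Bx)\le S_{\min}+2\varepsilon/3.$$
For this $\kappa$, the norm $\|B\|$ is uniformly bounded. Proposition 2 gives $m(x)\ge\varepsilon/(3\|B\||x|)$. ∎

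#### B.4.2 Proof of Theorem 3

Theorem 2(a) gives $\eta_c\le2/S_{\min}$. Suppose that the inequality is strict, and put $\varepsilon=2/\eta_c-S_{\min}>0$.

For $\eta\ge2/S(x_0)$, the sharpness of $\hat x(\eta)$ lies in $[S_{\min}+\varepsilon,S(x_0)]$. Lemma 7 and (4) give $|\hat x'|\le C|\hat x|$. By Grönwall's inequality, $\hat x$ is bounded. Since $M$ is closed, $\hat x$ lies in a compact subset of $M$.

Theorem 2(c) now provides a critical point of sharpness $S_{\min}+\varepsilon$. This contradicts Lemma 7, so $\eta_c=2/S_{\min}$. The last assertion follows from Theorem 2(b) and Lemma 8. ∎

#### B.4.3 Proof of Corollary 1

Here $\Omega=\{\theta:w_j\ne0\text{ for all }j\}$. For almost every $y$, we have $M=F^{-1}(y)$, which is closed in $\Omega$. Suppose that $\eta_c<\infty$.

Take $B=I$ in Proposition 2. By (9), $m(x)\ge(1-e^{-2})S(x)/|x|$. So there are no critical points, and (4) with Grönwall's inequality shows that $\hat x$ is bounded.

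Next take $B$ to be the projector onto the block $w_j$. By (9), $S(e^Bx)\le S(x)$. Proposition 2 then shows that $|w_j|$ is nondecreasing along $\hat x$. Hence $\hat x$ lies in a compact subset of $M$, which contradicts Theorem 2(c). ∎

### B.5 Auxiliary Results

**Lemma 8.** *If gradient flow on $f$ converges from $\theta_0$ to some $\bar x\in M$, then the initialization assumption holds for all sufficiently small $\eta_0$.*

*Proof.* Near $\bar x$, both $\sqrt f$ and $|\nabla f|$ are comparable to the distance to $M$. For small $\eta_0$, a GD step in this neighborhood satisfies $f(\theta^+)\le f(\theta)-\frac{\eta_0}2|\nabla f(\theta)|^2$. Hence
$$\sqrt{f(\theta)}-\sqrt{f(\theta^+)}\ge c\,|\theta^+-\theta|,$$
with $c$ independent of $\eta_0$. A trajectory that comes close enough to $\bar x$ therefore stays in the neighborhood, has finite length, and converges to a point $x_0\in M$.

Gradient flow comes that close in finite time. So does its Euler discretization when $\eta_0$ is small. Finally, $S$ is bounded on the neighborhood, so $\eta_0S(x_0)<2$ for small $\eta_0$. ∎
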